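\documentclass[11pt,a4paper]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}

\title[Variance estimation with an inhomogeneous mean]{Minimax Variance Function Estimation on the Sphere with a Spatially Inhomogeneous Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimax exponent for estimating the variance function in heteroskedastic regression on the sphere, under uniform random design and $L^p$ loss, when the mean and the variance are bounded and lie in two arbitrary Besov balls. The exponent is the smallest of four explicit numbers. One of them describes a new phase, in which a mean that is rough on a small set imitates a local change of the variance. For classes of continuous functions we obtain the risk up to constants away from the phase boundaries. The estimator combines quadratic corrections of needlet coefficients with a bisection rule, and it attains the exponent without knowing the regularity of the variance. A version that uses no regularity parameter improves the rate of Durastanti and Shevchenko by a power of the sample size whenever that rate is dictated by the mean. We also prove that no estimator attains the minimax exponent on all classes at once.\\
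\textbf{Keywords:} Variance function estimation, Heteroskedasticity, Needlets, Besov spaces, $U$-statistics, Minimax rate.\\
\textbf{2010 MSC:} 62G08, 62G20, 65T60
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Signals observed on the globe or on the sky are seldom equally regular everywhere. They may be smooth over large regions and oscillate quickly near a coastline or a compact source. When the noise level also depends on the location, such oscillations are easily mistaken for noise. This paper determines how much they cost in the estimation of the noise level.

In Euclidean regression, the influence of an unknown mean on variance estimation was studied in \cite{hc89}. Let the mean be $\alpha$-H\"older and the variance $\beta$-H\"older. On a regular grid of $N$ points in dimension $d$, the minimax root mean squared error has exponent $\min\{2\alpha/d,\beta/(2\beta+d)\}$ \cite{wbc08,clw09}; an adaptive wavelet estimator for $d=1$ is given in \cite{CW08}. For random designs on the line, \cite{sgwh20} showed that the first exponent improves to $4\alpha\beta/(4\alpha\beta+2\alpha+\beta)$, with a lower bound based on a design density that has gaps. The same type of exponent governs conditional treatment effects \cite{kbrw24}; see \cite{hl26} for uniform designs and \cite{ln26} for global losses. For a constant variance under an unknown rough design, see \cite{rltv08,al26,dmrw26}. As far as we know, all these results measure the regularity of the mean uniformly in space.

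On the sphere, needlets \cite{NPW06a,NPW06b} give access to inhomogeneous regularity, and thresholding them is nearly optimal over Besov balls \cite{BKMP09}. The work closest to ours is that of Durastanti and Shevchenko \cite{DS26}. They consider independent pairs $(X_i,Y_i)$, with $X_i$ uniform on $\Sd$ and
\begin{equation}\label{eq:model}
Y_i=g(X_i)+V(X_i)^{1/2}\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
where $g\in B^\alpha_{\rho,q'}$, $V\in B^\beta_{\mu,q''}$, $\alpha>d/\rho$ and $\beta>d/\mu$. They estimate $h=g^2+V$ and $g^2$ separately and subtract. The resulting bound \cite[Theorem 4.2]{DS26} is never better than the rate for estimating $g$ itself. Their lower bound \cite[Theorem 4.3]{DS26} places the Besov constraints on $(g,h)$, which allows $V$ to be as rough as $g$. It does not apply when the constraints are placed on $(g,V)$.

Here we solve the problem with the constraints on $(g,V)$. We also replace the conditions $\alpha>d/\rho$ and $\beta>d/\mu$ by boundedness, so that both functions may be discontinuous. Put
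\begin{equation}\label{eq:par}
a=\frac\alpha d\min\Big\{1,\frac\rho2\Big\},\quad \bar\rho=\max\{\rho,2\},\quad b=\frac\beta d,\quad y_*=\min\{1,b\mu\},\quad z_*=\Big(b-\frac1\mu\Big)_+ .
\end{equation}
We prove that the minimax $L^p$ risk is $N^{-\cR}$ up to logarithms, where $\cR$ is the smallest of
\begin{equation}\label{eq:exp}
\begin{aligned}
\cR_1&=\frac b{2b+1},&\qquad \cR_2&=\frac{z_*+y_*/p}{2z_*+1},\\
\cR_3&=\frac{4ab}{(4a+1)b+2a},&\qquad \cR_4&=\frac{4a(z_*+y_*/p)}{(4a+1)z_*+2a+2y_*/\bar\rho}.
\end{aligned}
\end{equation}
In the parameter range of \cite{DS26} we find the risk up to constants whenever the minimum is attained only once.

The numbers $\cR_1$ and $\cR_2$ are the regular and sparse exponents familiar from direct estimation problems \cite{djkp96,gl14}, and $\cR_3$ is the $d$-dimensional form of the exponent in \cite{sgwh20}. The exponent $\cR_4$ appears to be new. It can be the smallest one even for quadratic loss and a H\"older variance, so that Sobolev and H\"older means of the same smoothness lead to different rates. To attain it, our estimator removes the mean at a resolution that varies with the location. It also ignores a group of large coefficients when the group is small enough to have been produced by the mean alone.

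\subsubsection*{Plan of the paper}
Section~\ref{sec:back} lists the facts on needlets and Besov spaces that we use. Section~\ref{sec:framework} defines the model and the estimator and states the auxiliary results. Section~\ref{sec:rates} contains the upper bounds, the lower bounds and the results on adaptation. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:proofs} contains the proofs.

\section{Background and preliminary results}\label{sec:back}

The material of this section is standard; see \cite{NPW06a,NPW06b,BKMP09,dx13}.

\subsubsection*{Notation}
Let $d\ge2$, and let $\mathrm dx$ be the uniform probability measure on $\Sd$. We write $\ell=\log N$ and $m_j=2^{jd}$, and take $N$ even and large. For $u\in\mathbb R^K$ we use the normalized norms $|u|_r=(K^{-1}\sum_k|u_k|^r)^{1/r}$ and $|u|_\infty=\max_k|u_k|$. For $w\ge0$ we read $w^{1/\infty}$ as $\mathbf 1\{w>0\}$, and $w^\infty$ as $0$ if $w\le1$ and $\infty$ otherwise. Constants $c,C>0$, and those implied by $\lesssim$ and $\simeq$, depend only on the fixed parameters of the problem.

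\subsection{Needlet frames and low-pass kernels}
Let $\{\psi_{j,k}:j\ge0,\ 1\le k\le K_j\}$ be a dyadic tight needlet frame, whose level $0$ carries the constants. Here $K_j\simeq m_j$. We rescale it by setting $\phi_{j,k}=K_j^{1/2}\psi_{j,k}$, $f_{j,k}=\int f\phi_{j,k}\dd x$ and $f_j=(f_{j,k})_k$. Then $f=\sum_jK_j^{-1}\sum_kf_{j,k}\phi_{j,k}$ in $L^2$. The localization of needlets gives
\begin{equation}\label{eq:loc}
\|\phi_{j,k}\|_1\lesssim1,\qquad\|\phi_{j,k}\|_\infty\lesssim m_j,\qquad K_j^{-1}\sum_k|\phi_{j,k}(x)|\lesssim1 .
\end{equation}
By interpolation, for $1\le r\le\infty$,
\begin{equation}\label{eq:frame}
|f_j|_r\lesssim\|f\|_r,\qquad\Big\|K_j^{-1}\sum_ku_k\phi_{j,k}\Big\|_r\lesssim|u|_r .
\end{equation}
Fix a smooth function $\eta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $A_j$ be the operator that multiplies the spherical harmonics of degree $n$ by $\eta(2^{-j}n)$. Its kernel is symmetric and satisfies
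\begin{equation}\label{eq:kernel}
|A_j(x,x')|\lesssim m_j,\qquad\int|A_j(x,x')|\dd x'\lesssim1 .
\end{equation}

\subsection{Besov spaces on the sphere}
Let $G_j(f)_r$ be the $L^r$ distance from $f$ to the spherical polynomials of degree at most $2^j$. For $s>0$ and $r,q\in[1,\infty]$, the norm of $B^s_{r,q}$ is $\|f\|_r+(\sum_j(2^{js}G_j(f)_r)^q)^{1/q}$, with a supremum if $q=\infty$. One has
\begin{equation}\label{eq:besov}
\|f-A_jf\|_r+|f_j|_r\lesssim m_j^{-s/d}\|f\|_{B^s_{r,q}} .
\end{equation}

\subsubsection*{Sums of bumps}
We call $(f_k)$ a \emph{family of bumps at resolution} $n\ge1$ if the $f_k$ are supported in caps of radius $O(n^{-1/d})$ with bounded overlap, and their derivatives of each order $i\ge0$ are $O(n^{i/d})$. For such a family,
\begin{equation}\label{eq:bumps}
\Big\|\sum_ku_kf_k\Big\|_{B^s_{r,q}}\lesssim n^{s/d}\Big(n^{-1}\sum_k|u_k|^r\Big)^{1/r}.
\end{equation}
This follows by summing Jackson's inequality $G_j(f)_r\lesssim\min\{\|f\|_r,2^{-2ij}\|\Delta^if\|_r\}$ over $j$, for a fixed integer $i>s/2$.

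\section{Statistical framework and estimation procedure}\label{sec:framework}

\subsection{The stochastic model}
Fix $\alpha,\beta>0$, $\rho,\mu,q',q'',p\in[1,\infty]$ and $R\ge2$. Let $\cP=\cP(\alpha,\beta)$ be the set of laws of i.i.d.\ pairs \eqref{eq:model} such that:
\begin{itemize}
\item $X_i$ is uniform on $\Sd$;
\item $\|g\|_\infty\le R$ and $\|g\|_{B^\alpha_{\rho,q'}}\le R$;
\item $1/R\le V\le R$ and $\|V\|_{B^\beta_{\mu,q''}}\le R$;
\item $\E[\varepsilon_i\mid X_i]=0$, $\E[\varepsilon_i^2\mid X_i]=1$ and $\E[\exp(\varepsilon_i^2/R^2)\mid X_i]\le2$.
\end{itemize}
The error law may depend on the location. We denote by $\cP_G$ the subclass in which $\varepsilon_i$ is standard normal and independent of $X_i$. The risk of an estimator is
\[
\cL_p(\widehat V,P)=\big(\E_P\|\widehat V-V\|_p^p\big)^{1/p}\quad(p<\infty),\qquad\cL_\infty(\widehat V,P)=\E_P\|\widehat V-V\|_\infty .
\]
When $p=\infty$ we assume $\beta>d/\mu$. Thus all the exponents in \eqref{eq:exp} are positive. The needlet coefficients of $V$ are denoted by $v_{j,k}$.

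\subsection{Needlet-based estimation procedure}
Let $J$ be the largest integer with $m_J\le N$. Each level $j\le J$ is treated separately.

\subsubsection{Step 1: Corrected empirical coefficients}
For $j'\ge0$ put
\begin{align*}
H^{j'}_{j,k}(x,x')&=2\phi_{j,k}(x)A_{j'}(x,x')-\int A_{j'}(x,w)\phi_{j,k}(w)A_{j'}(w,x')\dd w,\\
\tilde v^{\,j'}_{j,k}&=\frac1N\sum_{i=1}^NY_i^2\phi_{j,k}(X_i)-\frac4{N^2}\sum_{i\le N/2<i'}Y_iY_{i'}H^{j'}_{j,k}(X_i,X_{i'}).
\end{align*}
This is a second-order correction of the kind used in \cite{rltv08,kbrw24}. It removes the mean up to the resolution $m_{j'}$, which may be much larger than $N$.

\begin{proposition}[Bias]\label{prop:bias}
We have $\E\tilde v^{\,j'}_{j,k}=v_{j,k}+\int(g-A_{j'}g)^2\phi_{j,k}\dd x$. Moreover, there is a constant $C_0=C_0(d,\alpha,\rho,R)$ such that $|\E\tilde v^{\,j'}_j-v_j|_{\bar\rho/2}\le C_0m_{j'}^{-2a}$.
\end{proposition}

\begin{proposition}[Concentration]\label{prop:conc}
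Suppose that $\max\{m_j/N,\ m_jm_{j'}/N^2\}\le\tau^2\le\ell^{-10}$, with $\tau>0$. Then
\[
\mathbb P\big(|\tilde v^{\,j'}_{j,k}-\E\tilde v^{\,j'}_{j,k}|>u\tau\big)\le Ce^{-cu^2},\qquad0\le u\le\ell,
\]
where $c$ and $C$ do not depend on the Besov parameters.
\end{proposition}

\subsubsection{Step 2: Tolerances, pilots and quotas}
Let $t_0=R\sup_{j,k}\|\phi_{j,k}\|_1$, so that $|v_{j,k}|\le t_0$. The \emph{tolerances} are $t_i=2^{-i}t_0$. Given a constant $\kappa\ge1$, we use one of two safety factors:
\[
\lambda_{j,i}=\kappa\sqrt\ell\quad\text{(universal)},\qquad\lambda_{j,i}=\kappa\sqrt{1+|j-j^*|+|i-i^*|}\quad\text{(localized)}.
\]
Here $j^*$ and $i^*$ are integers with $m_{j^*}\simeq N^{\cR/b}$ and $t_{i^*}\simeq N^{-\cR}$. The localized factor serves only to remove logarithms. Set
\[
\tau_{j,i}=\min\{t_i/\lambda_{j,i},\ \ell^{-5}\},\qquad n_{j,i}=N^2\tau_{j,i}^2/m_j .
\]
Both sequences are nonincreasing in $i$. Let $I_j$ be the number of $i\ge1$ with $n_{j,i}\ge N$. For $1\le i\le I_j$, the $i$th \emph{pilot} is $\tilde v^{(i)}_j=\tilde v_j^{\,j'}$, where $j'$ is the largest integer with $m_{j'}\le n_{j,i}$. Proposition~\ref{prop:conc} applies to it with $\tau=\tau_{j,i}$. The $i$th \emph{quota} is
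\begin{equation}\label{eq:quota}
Q_{j,i}=\Big\lfloor K_j\big(C_1n_{j,i}^{-2a}/t_i\big)^{\bar\rho/2}\Big\rfloor,\qquad C_1=2^{1+2ad}C_0 .
\end{equation}
By Proposition~\ref{prop:bias} and Markov's inequality, at most $Q_{j,i}$ coordinates of the $i$th pilot have a bias larger than $t_i/2$ in absolute value. Since $\bar\rho\ge2$, we also have $Q_{j,i+1}\ge2Q_{j,i}$.

\subsubsection{Step 3: Bisection with quotas}
We drop the index $j$. Start from $u^{(0)}=0\in\mathbb R^K$ and the active set $\cA_0=\emptyset$. For $i=1,\dots,I$, do the following.
\begin{enumerate}
\item Form the set $S_i=\{k:|\tilde v^{(i)}_k-u^{(i-1)}_k|>2t_i\}$.
\item If $\#(S_i\setminus\cA_{i-1})>2Q_i$, put $\cA_i=\cA_{i-1}\cup S_i$. Otherwise put $\cA_i=\cA_{i-1}$.
\item For $k\in S_i\cap\cA_i$, put $u^{(i)}_k=u^{(i-1)}_k+3t_i\operatorname{sign}(\tilde v^{(i)}_k-u^{(i-1)}_k)$. Leave the other coordinates unchanged.
\end{enumerate}
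The output is $\hat v=u^{(I)}$. The next lemma is deterministic. It says that, at each tolerance, the number of wrong coordinates is governed by the smaller of the quota and the number of large true coefficients.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
Let $|v|_\infty\le t_0$. Let the pilots be arbitrary, and let the quotas $Q_i\in\{0,1,\dots,\infty\}$ satisfy $Q_{i+1}\ge2Q_i$, with the convention $Q_i=\infty$ for $i>I$. Put
\[
F_i=\#\{k:|v_k|>t_i\},\qquad Z_i=\big(\#\{k:|\tilde v^{(i)}_k-v_k|>t_i\}-Q_i\big)_+ .
\]
Then, for every $p\in[1,\infty]$ and an absolute constant $C$,
\[
|\hat v-v|_p\le C\sum_{i\ge1}t_i\Big(\frac{\min\{F_i,Q_i\}}K\Big)^{1/p}+C\sum_{i=1}^It_i\Big(\frac{Z_i}K\Big)^{1/p}.
\]
\end{lemma}

\subsubsection{Step 4: Synthesis}
The estimator $\widehat V$ is the function $\sum_{j\le J}K_j^{-1}\sum_k\hat v_{j,k}\phi_{j,k}$, clipped to the interval $[1/R,R]$. We write $\widehat V^{\,0}$ for the estimator obtained with the universal factor when all the quotas in Step~3 are replaced by zero.

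\begin{remark}[Required knowledge and related rules]
With the universal factor, $\widehat V$ does not depend on $(\beta,\mu,q',q'')$. The estimator $\widehat V^{\,0}$ depends on no Besov parameter. Comparing pilots of decreasing variance is in the spirit of Lepski's method \cite{lep90}, and deciding on groups of coefficients recalls block thresholding \cite{hkp98}. The quotas play a different role: they bound the number of coefficients that the mean can corrupt.
\end{remark}

\section{Minimax rates of convergence for variance estimation}\label{sec:rates}

Recall that $\cR=\min\{\cR_1,\dots,\cR_4\}$. We say that the parameters are in \emph{phase} $\iota$ if $\cR_\iota$ is strictly smaller than the other three exponents. The effective sample sizes of the phases are
\[
N_1=N_3=N,\qquad N_2=N/\log N,\qquad N_4=N/\sqrt{\log N}.
\]
In the upper bounds, $\kappa$ is a sufficiently large constant that does not depend on the Besov parameters.

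\subsection{Upper bounds for the variance estimator}

\begin{theorem}[Upper bounds]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(i)] With the universal factor, $\sup_{P\in\cP}\cL_p(\widehat V,P)\lesssim N^{-\cR}(\log N)^7$.
\item[(ii)] Let $\beta>d/\mu$, and let the parameters be in phase $\iota$. Use the localized factor if $\iota\in\{1,3\}$ and the universal factor if $\iota\in\{2,4\}$. Then $\sup_{P\in\cP}\cL_p(\widehat V,P)\lesssim N_\iota^{-\cR}$.
\end{enumerate}
\end{theorem}

\subsubsection*{Discussion of the four phases}
Table~\ref{tab:phases} describes the perturbations that are hardest to detect. In phases 1 and 2, not knowing the mean costs nothing in the rate. In phases 3 and 4, a decrease of the variance is compensated by oscillations of the mean, on a scale finer than the typical spacing of the design. When $\rho<\infty$, confining these oscillations to one cap allows them to be faster, and hence harder to detect. This is the origin of the term $2y_*/\bar\rho$ in $\cR_4$. For a H\"older variance ($\mu=\infty$) we always have $\cR_2\ge\cR_1$, whereas
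\[
\cR_4<\cR_3\iff p>\bar\rho\Big(\frac12+2a+\frac ab\Big).
\]

\begin{table}[htbp]
\centering\small
\begin{tabular}{cllc}
\toprule
Phase&Perturbation of $V$&Mean&Rate\\
\midrule
1&spread over the sphere&zero&$N^{-\cR_1}$\\
2&in one small cap&zero&$(N/\log N)^{-\cR_2}$\\
3&spread over the sphere&oscillates on the same set&$N^{-\cR_3}$\\
4&in one small cap&oscillates in that cap&$(N/\sqrt{\log N})^{-\cR_4}$\\
\bottomrule
\end{tabular}
\caption{The minimax rates for $\beta>d/\mu$ and $\rho\ge2$.}\label{tab:phases}
\end{table}

\subsection{Lower bounds for variance estimation}
The lower bounds hold even if the errors are known to be Gaussian. The infima below are taken over all estimators.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] We have $\inf_{\widetilde V}\sup_{P\in\cP_G}\cL_p(\widetilde V,P)\gtrsim N^{-\cR}(\log N)^{-7}$.
\item[(ii)] Let $\beta>d/\mu$, and let the parameters be in phase $\iota$. If $\iota\in\{3,4\}$, assume also that $\rho\ge2$. Then $\inf_{\widetilde V}\sup_{P\in\cP_G}\cL_p(\widetilde V,P)\gtrsim N_\iota^{-\cR}$.
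\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness]
The two theorems identify the exponent for all parameters. If $\rho<2$ and $\alpha>d/\rho$, then $a>1/2$, so that $\cR_3>\cR_1$ and $\cR_4>\cR_2$. Hence, when $\alpha>d/\rho$ and $\beta>d/\mu$, the bounds agree up to constants inside every phase. We do not determine the logarithmic factor when the minimum in \eqref{eq:exp} is attained more than once, when $\beta\le d/\mu$, or in phases 3 and 4 with $\rho<2$.
\end{remark}

\subsection{Adaptation to the regularity of the mean}
Define, with $\inf\emptyset=\infty$,
\[
\cR_0=\inf\{z+y/p:\ y,z\ge0,\ 2z+y\le1,\ z+2y/\bar\rho\ge2a\}.
\]
For $\alpha>d/\rho$, let
\[
\cR_g=\min\Big\{\frac\alpha{2\alpha+d},\ \frac{\alpha-d/\rho+d/p}{2(\alpha-d/\rho)+d}\Big\}
\]
be the usual exponent for estimating $g$. On our classes, the risk bounds for $\widehat h$ and $\widehat{g^2}$ in \cite{DS26} give an exponent no larger than $\min\{\cR_1,\cR_2,\cR_g\}$.

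\begin{theorem}[The estimator without quotas]\label{thm:adapt}
Put $\cR_V=\min\{\cR_1,\cR_2\}$. Then
\[
\sup_{P\in\cP}\cL_p(\widehat V^{\,0},P)\lesssim N^{-\cR_V}(\log N)^7+N^{-\cR_0}(\log N)^2 .
\]
If $\beta>d/\mu$ and $\cR_1\ne\cR_2$, the first term can be replaced by $(N/\log N)^{-\cR_V}$. If $\alpha>d/\rho$, then $\cR_0>\cR_g$. If in addition $\alpha>d/4$, then $\cR_0=\infty$.
\end{theorem}

In general $\widehat V^{\,0}$ does not reach the exponent $\cR$. Some loss is unavoidable, as the next result shows.

\begin{theorem}[Limits of adaptation]\label{thm:noadapt}
Let $\beta>d/\mu$, $\rho\ge2$ and $\cR_4<\cR_2$. Let $\cP'$ consist of the laws in $\cP_G$ for which $g\equiv0$ or $V\equiv1$. Then
\[
\inf_{\widetilde V}\sup_{P\in\cP'}\cL_p(\widetilde V,P)\gtrsim N^{-\cR_4}.
\]
If moreover the parameters are in phase 4, then there are $\alpha'>\alpha$ and $\beta'>\beta$ such that no estimator attains the minimax exponents of both $\cP(\alpha',\beta)$ and $\cP(\alpha,\beta')$.
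\end{theorem}

\section{Some examples}\label{sec:examples}

In all three examples the variance is H\"older, that is, $\mu=\infty$.

\subsubsection*{Sobolev and H\"older means under quadratic loss}
Let $p=2$ and $\alpha<d\beta/(4\beta+2d)$. For $\rho=\infty$ the parameters are in phase 3, and for $\rho=2$ they are in phase 4. The minimax risks are of exact order
\[
N^{-\frac{4\alpha\beta}{2\alpha(2\beta+d)+d\beta}}\qquad\text{and}\qquad\Big(\frac N{\sqrt{\log N}}\Big)^{-\frac{2\alpha(2\beta+d)}{2\alpha(2\beta+d)+d(\beta+d)}},
\]
respectively. The second is larger by a power of $N$, although $g$ itself has the same $L^2$ minimax rate over the two classes.

\subsubsection*{Means with edges}
Let $d=2$, $\alpha=\rho=1$ and $q'=\infty$. This covers bounded means of bounded variation. Then
\[
\cR=\min\Big\{\frac\beta{2\beta+2},\ \frac{\beta+2/p}{2\beta+3}\Big\}.
\]
The unknown mean leaves the exponent unchanged if and only if $p\le4+4/\beta$.

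\subsubsection*{A continuous mean}
Let $d=2$, $\alpha=1/4$, $\rho=10$, $\beta=2$ and $p=\infty$. The assumptions of \cite{DS26} hold, and $\cR_g=1/42$. The estimator $\widehat V^{\,0}$ attains the exponent $\cR_0=1/12$. The minimax exponent is $\cR_4=10/39$, while $\cR_3=2/7$ and $\cR_1=\cR_2=1/3$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Write $\phi=\phi_{j,k}$ and $A=A_{j'}$. The two halves of the sample are independent, so
\[
\E\tilde v^{\,j'}_{j,k}=\int\phi\,\big(V+g^2-2gAg+(Ag)^2\big)\dd x .
\]
This is the first claim. By \eqref{eq:frame}, the norm $|\cdot|_{\bar\rho/2}$ of the bias is at most $C\|g-Ag\|_{\bar\rho}^2$. If $\rho\ge2$, apply \eqref{eq:besov}. If $\rho<2$, note that $\|g-Ag\|_\infty\lesssim1$ by \eqref{eq:kernel}. Hence $\|g-Ag\|_2^2\lesssim\|g-Ag\|_\rho^\rho\lesssim m_{j'}^{-\alpha\rho/d}=m_{j'}^{-2a}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
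Write $m=m_j$, $m'=m_{j'}$, $\phi=\phi_{j,k}$ and $H=H^{j'}_{j,k}$. From \eqref{eq:loc} and \eqref{eq:kernel},
\begin{equation}\label{eq:H}
\|H\|_\infty\lesssim mm',\qquad\sup_x\int\big(|H(x,x')|+|H(x',x)|\big)\dd x'\lesssim m,\qquad\iint|H|\lesssim1 .
\end{equation}

\smallskip\noindent\textit{Truncation.}
Replace each $Y_i$ by $\bar Y_i=Y_i\mathbf 1\{|Y_i|\le\ell\}$. This changes the statistic with probability at most $Ce^{-c\ell^2}$. Since $\|\phi\|_1+\iint|H|\lesssim1$, it changes the expectation by at most $Ce^{-c\ell^2}\le N^{-1/2}\le\tau$. The conditional fourth moment of $\bar Y$ given $X$ is bounded.

\smallskip\noindent\textit{Linear terms.}
Apply the Hoeffding decomposition to the kernel $\bar Y\bar Y'H(X,X')$. Its two linear parts are centered averages of variables $\bar Yf(X)$, where $\|f\|_\infty\lesssim m$ and $\|f\|_1\lesssim1$ by \eqref{eq:H}. These variables, and also $\bar Y^2\phi(X)$, have variance $O(m)$ and are bounded by $Cm\ell^2$. By Bernstein's inequality, the three centered averages are $O(u\tau+u^2\ell^2\tau^2)$ with probability at least $1-6e^{-u^2}$.

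\smallskip\noindent\textit{The canonical term.}
We use \cite[Theorem 3.3]{glz00} in the following form. Let $\Gamma$ be a bounded kernel that has mean zero in each variable. Let $U$ be its average over all pairs from two independent i.i.d.\ samples of size $N/2$. Then, with probability at least $1-Ce^{-u^2}$,
\[
|U|\le C\Big(\frac{u\|\Gamma\|_2}N+\frac{u^2\|\Gamma\|_{\rm op}}N+\frac{u^3\|\Gamma\|_{\infty,2}}{N^{3/2}}+\frac{u^4\|\Gamma\|_\infty}{N^2}\Big).
\]
Here $\|\Gamma\|_{\rm op}$ is the operator norm on $L^2$, and $\|\Gamma\|_{\infty,2}$ is the largest $L^2$ norm in one variable with the other one fixed. For the kernel $\bar Y\bar Y'H(X,X')$, the bounds \eqref{eq:H} and Schur's test show that the four norms are at most constant multiples of
\[
\sqrt{mm'},\qquad m,\qquad\ell m\sqrt{m'},\qquad\ell^2mm'.
\]
Passing to the canonical part multiplies each of them by at most $4$. Thus $|U|\lesssim u\tau+u^4\ell^2\tau^2$ for $u\ge1$.

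If $1\le u\le\ell$, then $u^3\ell^2\tau\le1$, so all the deviations above are $O(u\tau)$. Rescaling $u$ and enlarging $C$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Call $k$ \emph{good at step} $i$ if $|\tilde v^{(i)}_k-v_k|\le t_i$. At most $Q_i+Z_i$ coordinates are not good. Let $E_i=\{k:|u^{(i)}_k-v_k|>3t_i\}$, so that $E_0=\emptyset$.

\smallskip\noindent\textit{The bound by the quota.}
Let $k\notin E_{i-1}$ be good at step $i$. If $k\notin S_i$, then $u_k$ does not move and $|u^{(i)}_k-v_k|\le3t_i$. If $k\in S_i\cap\cA_i$, then $v_k-u^{(i-1)}_k$ has the sign of $\tilde v^{(i)}_k-u^{(i-1)}_k$ and absolute value at most $6t_i$. After the move we again have $|u^{(i)}_k-v_k|\le3t_i$. The remaining set $S_i\setminus\cA_i$ has at most $2Q_i$ elements. Hence $\#E_i\le\#E_{i-1}+3Q_i+Z_i$. Since the quotas at least double at each step,
\[
\#E_i\le6Q_i+\sum_{i'\le i}Z_{i'},\qquad i\le I.
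\]

\smallskip\noindent\textit{The bound by the number of large coefficients.}
Suppose that $D=\cA_i\setminus\cA_{i-1}$ is not empty. Then $\#D>2Q_i$. Every $k\in D$ has $u^{(i-1)}_k=0$, so $|v_k|>t_i$ if $k$ is good. It follows that
\[
\#D\le\#\{k\in D:|v_k|>t_i\}+\tfrac12\#D+Z_i .
\]
The sets $D$ of different steps are disjoint. Therefore $\#\cA_i\le2F_i+2\sum_{i'\le i}Z_{i'}$. As $u^{(i)}$ vanishes outside $\cA_i$, we get $\#E_i\le3F_i+2\sum_{i'\le i}Z_{i'}$.

\smallskip\noindent\textit{Conclusion.}
Let $E_i'=\{k:|\hat v_k-v_k|>6t_i\}$. For $0\le i\le I$ we have $|\hat v-u^{(i)}|_\infty\le3t_i$, so $E'_i\subset E_i$. For $i>I$ we have $E'_i\subset\cA_I\cup\{k:|v_k|>t_i\}$. Thus, for every $i\ge1$,
\[
\#E'_i\le6\min\{F_i,Q_i\}+2\sum_{i'\le\min\{i,I\}}Z_{i'} .
\]
Since $E'_0=\emptyset$, we have $|\hat v_k-v_k|\le12\sum_{i\ge1}t_i\mathbf 1\{k\in E'_i\}$. Now take norms, and use the subadditivity of $w\mapsto w^{1/p}$ and the identity $\sum_{i\ge i'}t_i=2t_{i'}$.
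\end{proof}

The upper and the lower bounds both lead to a linear program on the cone
\[
\Pi=\{(x,y,z):\ 0\le y\le x,\ z\ge0,\ z\ge bx-y/\mu\}.
\]
A point of $\Pi$ represents a perturbation of height $e^{-z}$ on a fraction $e^{-y}$ of $e^x$ caps. Put
\[
\Phi=z+\frac yp,\qquad\Lambda_1=2z+x,\qquad\Lambda_2=\Big(1+\frac1{4a}\Big)z+\frac x2+\frac y{2a\bar\rho},
\]
and let $\mathbf e_{\rm reg}=(1,0,b)$ and $\mathbf e_{\rm sp}=(1,y_*,z_*)$. At these two vectors, $\Phi/\Lambda_1$ equals $\cR_1$ and $\cR_2$, while $\Phi/\Lambda_2$ equals $\cR_3$ and $\cR_4$. We also write $T_1(\lambda)=\log(N/\lambda^2)$ and $T_2(\lambda)=\log(N/\lambda)$.

\begin{lemma}\label{lem:cone}
Let $\nu\in\{1,2\}$, and let $\varrho_\nu$ be the smaller of the values of $\Phi/\Lambda_\nu$ at $\mathbf e_{\rm reg}$ and $\mathbf e_{\rm sp}$. Then $\Phi\ge\varrho_\nu\Lambda_\nu$ on $\Pi$. Suppose further that $b\mu>1$ and that the two values differ. Let $\mathbf e$ be the minimizing vector, rescaled so that $\Lambda_\nu(\mathbf e)=1$. Then
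\[
\Phi(\mathbf w)\ge\varrho_\nu T+c\|\mathbf w-T\mathbf e\|\qquad\text{for all }\mathbf w\in\Pi\text{ and }0\le T\le\Lambda_\nu(\mathbf w).
\]
\end{lemma}

\begin{proof}
The section of $\Pi$ at $x=1$ is the epigraph of $y\mapsto(b-y/\mu)_+$ on $[0,1]$. So $\Pi$ is generated by $\mathbf e_{\rm reg}$, $\mathbf e_{\rm sp}$, $(0,0,1)$ and, if $b\mu<1$, also $(1,1,0)$. The ratio $\Phi/\Lambda_\nu$ is strictly larger at $(0,0,1)$ than at $\mathbf e_{\rm reg}$. Its value at $(1,y,0)$ is nondecreasing in $y$. This proves the first claim.

For the second, write $\mathbf w=w_0\mathbf e+w_1\mathbf e'+w_2\mathbf e''$ with $w_0,w_1,w_2\ge0$, where $\mathbf e'$ and $\mathbf e''$ are the other two generators, rescaled in the same way. Then
\[
\Phi(\mathbf w)-\varrho_\nu T\ge c(w_1+w_2)+\varrho_\nu(w_0+w_1+w_2-T).
\]
Both terms on the right are nonnegative, and $\varrho_\nu>0$. So their sum is at least a constant multiple of $w_1+w_2+|w_0-T|$.
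\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Clipping does not increase the error. By \eqref{eq:frame},
\[
\|\widehat V-V\|_p\lesssim\sum_{j\le J}|\hat v_j-v_j|_p+\sum_{j>J}|v_j|_p .
\]
Let $W_{j,i}$ be the number of coordinates of the $i$th pilot that differ from their expectation by more than $t_i/2$. By the choice of the quotas, Lemma~\ref{lem:oracle} applies at level $j$ with $Z_{j,i}\le W_{j,i}$. Put $D_{j,i}=\min\{F_{j,i},Q_{j,i}\}$, where $Q_{j,i}=\infty$ for $i>I_j$. Then $\|\widehat V-V\|_p\lesssim\mathbf B+\mathbf S+\mathbf D$, with
\[
\mathbf B=\sum_{j>J}|v_j|_p,\qquad\mathbf S=\sum_{j\le J}\sum_{i=1}^{I_j}t_i\Big(\frac{W_{j,i}}{K_j}\Big)^{1/p},\qquad\mathbf D=\sum_{j\le J}\sum_{i\ge1}t_i\Big(\frac{D_{j,i}}{K_j}\Big)^{1/p}.
\]
Only $\mathbf S$ is random.

\smallskip\noindent\textit{The tail.}
We know that $|v_j|_\mu\lesssim m_j^{-b}$ and $|v_j|_\infty\le t_0$. For $p\le\mu$, use $|v_j|_p\le|v_j|_\mu$. For $p>\mu$, use $|v_j|_p\le K_j^{1/\mu-1/p}|v_j|_\mu$ if $b\mu>1$, and $|v_j|_p\lesssim|v_j|_\mu^{\mu/p}$ otherwise. This gives
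\[
\mathbf B\lesssim N^{-\min\{b,\,z_*+y_*/p\}}\le N^{-\min\{\cR_1,\cR_2\}}.
\]

\smallskip\noindent\textit{The stochastic term.}
If $i\le I_j$, then $t_i\ge N^{-1/2}$, so that $i\lesssim\ell$ and $\lambda_{j,i}\lesssim\sqrt\ell$. Proposition~\ref{prop:conc} with $u=\lambda_{j,i}/2$ gives $\E W_{j,i}\le CK_j\exp(-c\lambda_{j,i}^2)$. With the universal factor and $\kappa$ large, $\mathbf S$ therefore contributes $O(1/N)$ to the risk, also when $p=\infty$.

The localized factor is used only in phases 1 and 3. There $p<\infty$, because $p=\infty$ implies $\cR_2\le\cR_1$ and $\cR_4\le\cR_3$. Put $\Delta_{j,i}=|j-j^*|+|i-i^*|$. For large $\kappa$, Minkowski's inequality gives
\[
(\E\mathbf S^p)^{1/p}\lesssim t_{i^*}\sum_{j,i}2^{\Delta_{j,i}}\exp(-c\kappa^2\Delta_{j,i}/p)\lesssim N^{-\cR}.
\]

\smallskip\noindent\textit{Reduction of $\mathbf D$ to the linear program.}
The terms with $t_i<1/N$ contribute $O(\ell/N)$, which is negligible since $\cR_1<1/2$. There are $O(\ell^2)$ other terms. Consider one with $D_{j,i}\ge1$, and set
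\[
x=\log m_j,\qquad y=\log(K_j/D_{j,i}),\qquad z=\log(1/t_i),\qquad\bar\lambda=t_i/\tau_{j,i}.
\]
The term equals $e^{-\Phi(x,y,z)}$, and $1\le\bar\lambda\lesssim\ell^5$. We have $0\le y\le x+C$ and $z\ge-C$. Moreover $t_i(F_{j,i}/K_j)^{1/\mu}\le|v_j|_\mu$, which gives $z\ge bx-y/\mu-C$. Hence $\mathbf w=(x,\min\{x,y\},z+C')$ lies in $\Pi$ for a suitable constant $C'$, and it is within a bounded distance of $(x,y,z)$.

If $i>I_j$, then $t_i^2/\bar\lambda^2<m_j/N$, that is, $\Lambda_1(x,y,z)>T_1(\bar\lambda)$. If $i\le I_j$, then $1\le D_{j,i}\le Q_{j,i}$ and \eqref{eq:quota} give
\[
z+2y/\bar\rho\ge2a\log n_{j,i}-C=2a\big(2T_2(\bar\lambda)-2z-x\big)-C .
\]
Dividing by $4a$, we get $\Lambda_2(x,y,z)\ge T_2(\bar\lambda)-C$. We say that the term has \emph{type} $\nu=1$ in the first case and type $\nu=2$ in the second. In both cases,
\begin{equation}\label{eq:type}
\Lambda_\nu(\mathbf w)\ge T:=T_\nu(\bar\lambda)-C .
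\end{equation}
By Lemma~\ref{lem:cone}, the term is at most $Ce^{-\varrho_\nu T}\lesssim(N/\bar\lambda^2)^{-\cR}\lesssim N^{-\cR}\ell^5$. This proves (i).

\smallskip\noindent\textit{Exact orders.}
Under the assumptions of (ii), let $\nu=1$ if $\iota\le2$ and $\nu=2$ otherwise. Then $\varrho_\nu=\cR<\varrho_{3-\nu}$, so the terms of the other type contribute $O(N^{-\cR-c})$. By \eqref{eq:type} and the second part of Lemma~\ref{lem:cone}, a term of type $\nu$ is at most
\begin{equation}\label{eq:sharp}
C\exp\big(-\cR T-c\|\mathbf w-T\mathbf e\|\big).
\end{equation}
If $\bar\lambda\ne\lambda_{j,i}$, then $t_i>\ell^{-5}$, so $z=O(\log\ell)$. On the other hand, the third coordinate of $T\mathbf e$ is at least $c\ell$, because $b$ and $z_*$ are positive. Hence these terms also contribute $O(N^{-\cR-c})$, and we may assume $\bar\lambda=\lambda_{j,i}$.

With the universal factor, $T$ does not depend on $(j,i)$. The first and third coordinates of $\mathbf w$ run through distinct points of a translated lattice. So the sum of \eqref{eq:sharp} is $O(e^{-\cR T})$. This is $O(N_2^{-\cR})$ for $\nu=1$ and $O(N_4^{-\cR})$ for $\nu=2$.

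With the localized factor, $\mathbf e=(\cR/b,0,\cR)$. The choice of $(j^*,i^*)$ gives $\|\mathbf w-T\mathbf e\|\ge c\Delta_{j,i}-C\log\lambda_{j,i}-C$. Thus \eqref{eq:sharp} is at most $CN^{-\cR}(1+\Delta_{j,i})^Ce^{-c\Delta_{j,i}}$, and the sum is $O(N^{-\cR})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Hiding a change of variance in a random mean by moment matching goes back to \cite{wbc08,sgwh20}. Weights whose squares sum to one are used for a constant variance in \cite{al26}. For $\rho<2$ we imitate Gaussian noise by a sparse signal, an idea found in \cite{ccnt21}, and we obtain the priors by duality, as in \cite{lns99}.

We use the following testing bound \cite[Proposition 2.3 and Theorem 2.5]{tsyb09}. If $S\ge2$ and $\KL(P_k,P_0)\le\frac1{16}\log S$ for $k=1,\dots,S$, then every test among $P_0,\dots,P_S$ has error probability at least $1/4$ under one of these laws.

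\smallskip\noindent\textit{The variance functions.}
Choose $\nu$ and $\mathbf e=(1,y,z)\in\{\mathbf e_{\rm reg},\mathbf e_{\rm sp}\}$ with $\Phi(\mathbf e)/\Lambda_\nu(\mathbf e)=\cR$, taking $\nu=1$ if possible. Let $\gamma=\ell^{-7}$ in part (i), and let $\gamma$ be a small constant in part (ii). Let $\lambda=\sqrt\ell$ in part (ii) with $\iota\in\{2,4\}$, and $\lambda=1$ otherwise. Put
\[
m=\big\lfloor\exp\big(T_\nu(\lambda)/\Lambda_\nu(\mathbf e)\big)\big\rfloor,\qquad\delta=\gamma m^{-z}.
\]
Take bumps $\chi_1,\dots,\chi_m$ at resolution $m$, with disjoint supports and values in $[0,1]$, each equal to $1$ on a set of measure at least $c/m$.

If $\lambda=1$, let $M=\max\{8,\lfloor m^{1-y}\rfloor\}$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{tsyb09} provides a family $\Omega$, consisting of $\emptyset$ and at least $2^{M/8}$ other subsets of $\{1,\dots,M\}$, any two members of which differ in at least $M/8$ elements. If $\lambda=\sqrt\ell$, then $y=1$, and we take $M=1$ and $\Omega=\{\emptyset,\{1\},\dots,\{m\}\}$. In both cases $\#\omega\le M$ for $\omega\in\Omega$, $M/m\simeq m^{-y}$ and $\log(\#\Omega-1)\gtrsim M\lambda^2$. Define
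\[
V_\omega=1-\delta\sum_{k\in\omega}\chi_k^2,\qquad\omega\in\Omega .
\]
By \eqref{eq:bumps} and $\mathbf e\in\Pi$, we have $\|V_\omega-1\|_{B^\beta_{\mu,q''}}\lesssim\delta m^{b-y/\mu}\le\gamma$. So the $V_\omega$ are admissible, and $1/2\le V_\omega\le1$. For $\omega\ne\omega'$,
\begin{equation}\label{eq:sep}
\|V_\omega-V_{\omega'}\|_p\gtrsim\delta m^{-y/p}=\gamma m^{-\Phi(\mathbf e)}\simeq\gamma e^{-\cR T_\nu(\lambda)}.
\end{equation}
The right-hand side is the claimed lower bound.

We shall construct a random mean $g_\omega$ for each $\omega$. Let $P_\omega$ be the law of the sample with variance $V_\omega$ and Gaussian errors, averaged over $g_\omega$. We shall check that, uniformly in $\omega$ and for some auxiliary laws $\bar P_\omega$:
\begin{enumerate}
\item[(A)] $g_\omega$ is admissible with probability $1-o(1)$;
\item[(B)] $\|P_\omega-\bar P_\omega\|_{\rm TV}=o(1)$;
\item[(C)] $\KL(\bar P_\omega,\bar P_\emptyset)\lesssim\gamma^2M\lambda^2$.
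\end{enumerate}
This suffices. Indeed, given an estimator, consider the test that selects a nearest $V_\omega$. By (C) and the testing bound, it errs with probability at least $1/4$ under some $\bar P_\omega$. By (A) and (B), it errs with probability at least $1/5$ under some law in $\cP_G$ with variance $V_\omega$. On that event the loss is at least half the smallest distance in \eqref{eq:sep}.

If $\nu=1$, take $g_\omega=0$ and $\bar P_\omega=P_\omega$. The divergence is at most $CN\delta^2M/m\lesssim\gamma^2M\lambda^2$, and we are done. Assume from now on that $\nu=2$.

\smallskip\noindent\textit{The random means.}
Put
\[
n=m^{(z+2y/\bar\rho)/(2a)}=m^{2\Lambda_2(\mathbf e)-\Lambda_1(\mathbf e)}.
\]
Since $\nu=1$ was not possible, $\Lambda_2(\mathbf e)>\Lambda_1(\mathbf e)\ge1$. Hence $m\le N\le n\le N^2$ for large $N$. Let $(\varphi_s)$ be $O(n)$ bumps at resolution $n$ with $\sum_s\varphi_s^2=1$. To obtain them, take cutoff functions equal to $1$ on the caps of a covering with bounded overlap, and divide by the square root of the sum of their squares. The nonzero products $\chi_k\varphi_s$ are again bumps at resolution $n$, and there are $O(n/m)$ of them for each $k$. Summing only over these products, let
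\[
g_\omega=\sum_{k\in\omega}\sum_s\xi_{k,s}\chi_k\varphi_s+\sum_{k\le M,\,k\notin\omega}\sum_s\xi'_{k,s}\chi_k\varphi_s .
\]
The coefficients are independent copies of two variables $\xi$ and $\xi'$. Let $\zeta$ be an independent standard normal variable, and put $\bar\xi=\xi'+\sqrt\delta\,\zeta$. We choose $\xi$ and $\xi'$ so that $\xi$ and $\bar\xi$ have the same moments up to some order $D$.
\begin{enumerate}
\item[(a)] In part (ii), let $\xi'=0$, and let $\xi/\sqrt\delta$ follow the Gaussian quadrature law with $D$ nodes for $\mathcal N(0,1)$. Here $D$ is a large constant. Note that $z>0$, so $\delta\le N^{-c}$.
\item[(b)] In part (i) with $\rho\ge2$, let $\xi'=0$ and $\xi=\bar\xi$.
\item[(c)] In part (i) with $\rho<2$, let $D=\lceil\ell\rceil$ and $\theta=\ell^{-2}$. Bernstein's inequality for polynomials gives $|f''(0)|\le CD^2\theta^{-2}\sup_{[-\theta,\theta]}|f|$ when $f$ has degree at most $D$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\pi=\pi_+-\pi_-$ on $[-\theta,\theta]$ with $\int f\dd\pi=\delta f''(0)/2$ for these $f$, and with total variation $\upsilon\le C\delta\ell^6\le1$. Let $\xi$ and $\xi'$ be compound Poisson variables with jump intensities $\pi_+$ and $\pi_-$. Their cumulants are the moments of $\pi_\pm$. Hence $\xi$ and $\bar\xi$ have the same first $D$ cumulants, and so the same first $D$ moments. Both $|\xi|$ and $|\xi'|$ are stochastically bounded by $\theta\Theta$, where $\Theta$ is Poisson with mean $\upsilon$.
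\end{enumerate}

\smallskip\noindent\textit{Proof of (A).}
The function $g_\omega$ has $O(nm^{-y})=O(N^2)$ coefficients. In cases (a) and (b), \eqref{eq:bumps} gives
\[
\|g_\omega\|_\infty+\|g_\omega\|_{B^\alpha_{\rho,q'}}\lesssim(1+n^am^{-y/\rho})\max|\xi_{k,s}|\lesssim\sqrt{\gamma/\delta}\,\max|\xi_{k,s}| .
\]
This is $O(\sqrt\gamma)$ in case (a). In case (b) it is $O(\sqrt\gamma\,\ell)=o(1)$ with probability $1-o(1)$. In case (c), all the Poisson counts are at most $\ell$ with probability $1-o(1)$, and then $\|g_\omega\|_\infty\lesssim1/\ell$. Also $\E|\xi|^\rho$ and $\E|\xi'|^\rho$ are at most $\E\Theta^2\le2\upsilon$, and $n^{\alpha\rho/d}=n^{2a}=m^{z+y}$. By \eqref{eq:bumps},
\[
\E\|g_\omega\|^\rho_{B^\alpha_{\rho,q'}}\lesssim m^{z+y}m^{-y}\delta\ell^6=\gamma\ell^6\to0 ,
\]
and Markov's inequality completes the proof of (A).

\smallskip\noindent\textit{Proof of (B).}
Let $\bar P_\omega$ be the law obtained when every $\xi_{k,s}$ is replaced by an independent copy of $\bar\xi$. In case (b) nothing changes. In the other cases, note that each support of a $\varphi_s$ has measure $O(1/N)$. The probability that one of them contains more than $\ell$ design points is therefore at most $CN^2C^\ell/\lceil\ell\rceil!=o(1)$. Condition on a design for which this does not happen, and replace the coefficients one at a time.

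Condition also on the other coefficients, subtract their contribution, and divide each $Y_i$ by $V_\omega(X_i)^{1/2}$. The coefficient being replaced then shifts a standard normal vector along a fixed vector of length $\vartheta\le\sqrt{2\ell}$. So it suffices to compare the laws of $\vartheta\xi+\zeta'$ and $\vartheta\bar\xi+\zeta'$, where $\zeta'$ is an independent standard normal variable. The $D$th derivative of the normal density has $L^1$ norm at most $\sqrt{D!}$. By Taylor's formula and the matching of moments, the $L^1$ distance between the two densities is at most
\[
(2\ell)^{D/2}\big(\E|\xi|^D+\E|\bar\xi|^D\big)\big/\sqrt{D!}\,.
\]
In case (a) this is $O((\ell\delta)^{D/2})=o(N^{-2})$ if $D$ is large enough. In case (c) we have $\E\Theta^D\le D^D$ and $\E|\zeta|^D\le D^{D/2}$. Thus both moments are at most $(C/\ell)^D$, and the distance is at most $(C/\sqrt\ell)^D=o(N^{-2})$. Summing over the $O(N^2)$ replacements proves (B).

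\smallskip\noindent\textit{Proof of (C).}
Under $\bar P_\omega$, the mean is the sum of two independent fields. One is $\sum_{k\le M}\sum_s\xi'_{k,s}\chi_k\varphi_s$, whose law does not depend on $\omega$. By the data processing inequality we may remove it. The other is $\sqrt\delta\sum_{k\in\omega}\sum_s\zeta_{k,s}\chi_k\varphi_s$. Given the design, the responses are then centered Gaussian with a covariance matrix $\Sigma\succeq\frac12\mathrm{Id}$, and $\Sigma=\mathrm{Id}$ for $\omega=\emptyset$. Because $\sum_s\varphi_s^2=1$, the diagonal entries of $\Sigma$ equal $1$. For $i\ne i'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:offdiag}
|\Sigma_{ii'}|\le\delta\,\mathbf 1\Big\{X_i\in\bigcup_{k\in\omega}\operatorname{supp}\chi_k,\ \operatorname{dist}(X_i,X_{i'})\le Cn^{-1/d}\Big\}.
\end{equation}
We have $w-1-\log w\le(w-1)^2$ for $w\ge1/2$. Applying this to the eigenvalues of $\Sigma$ yields
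\[
\KL(\bar P_\omega,\bar P_\emptyset)\le\E\sum_{i\ne i'}\Sigma_{ii'}^2\lesssim\frac{N^2\delta^2M}{mn}=\gamma^2MN^2m^{-2\Lambda_2(\mathbf e)}\lesssim\gamma^2M\lambda^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Apply Lemma~\ref{lem:oracle} with zero quotas for $i\le I_j$, and follow the proof of Theorem~\ref{thm:upper}. The terms $\mathbf B$ and $\mathbf S$ are unchanged, and $\mathbf D$ now contains only terms of type 1. The bounds proved above for these terms, with $\varrho_1=\cR_V$, give $\mathbf D\lesssim N^{-\cR_V}\ell^7$. If $\beta>d/\mu$ and $\cR_1\ne\cR_2$, they give $\mathbf D\lesssim(N/\ell)^{-\cR_V}$.

This time $Z_{j,i}\le W_{j,i}+D'_{j,i}$, where $D'_{j,i}=\min\{K_j,Q_{j,i}\}$ and $Q_{j,i}$ is still given by \eqref{eq:quota}. So there are $O(\ell^2)$ additional terms $t_i(D'_{j,i}/K_j)^{1/p}$, with $i\le I_j$. For a nonzero one, write $t_i=N^{-z}$ and $D'_{j,i}/K_j=N^{-y}$. We have
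\[
t_i\le t_0,\qquad1\le N^y\le K_j\lesssim Nt_i^2,\qquad t_iN^{-2y/\bar\rho}\lesssim n_{j,i}^{-2a}\le N^{-2a}.
\]
Thus $(y,z)$ satisfies the inequalities that define $\cR_0$, up to errors $O(1/\ell)$. If that system has no solution, then by compactness there is no such term for large $N$. Otherwise we use Hoffman's bound \cite{hof52}: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It shows that $z+y/p\ge\cR_0-C/\ell$, so the term is $O(N^{-\cR_0})$. This proves the risk bounds.

Now let $\alpha>d/\rho$, so that $a>1/\bar\rho$. If $\alpha>d/4$, then also $a>1/4$. The system then has no solution, because its other constraints force $z+2y/\bar\rho\le\max\{1/2,2/\bar\rho\}<2a$. If $\alpha\le d/4$, then $\rho>4$ and $a=\alpha/d$. The solutions $(y,z)$ form the triangle with vertices $(0,2a)$, $(0,1/2)$ and $(1-2z_0,z_0)$, where $z_0=2(a-1/\rho)/(1-4/\rho)$. Put $z_1=(a-1/\rho)/(2(a-1/\rho)+1)$ and $f(z)=z+(1-2z)/p$. Then $z_1<z_0\le1/2$, and
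\[
\cR_0=\min\{2a,f(z_0)\},\qquad\cR_g=\min\{a/(2a+1),f(z_1)\}.
\]
Clearly $2a>\cR_g$. If $p>2$, then $f(z_0)>f(z_1)$. If $p\le2$, then $f(z_0)\ge1/2>\cR_g$. In both cases $\cR_0>\cR_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noadapt}]
Use the construction in the proof of Theorem~\ref{thm:lower} with $\nu=2$, $\mathbf e=\mathbf e_{\rm sp}$, $\lambda=1$, a small constant $\gamma$, the coefficients of case (a) and the single bump $\chi_1$. The assumption $\cR_4<\cR_2$ gives $\Lambda_2(\mathbf e)>\Lambda_1(\mathbf e)$, as required there. Compare the two hypotheses
\[
g=0,\quad V=1+\delta\chi_1^2\qquad\text{and}\qquad g=\sum_s\xi_{1,s}\chi_1\varphi_s,\quad V=1 .
\]
Both are supported on $\cP'$. As in (B), replacing the coefficients by Gaussian ones changes the second law by $o(1)$ in total variation. After this replacement, the conditional covariance matrices $\Sigma_0$ and $\Sigma_1$ have the same diagonal, and $\Sigma_0$ is diagonal with entries in $[1,2]$. So $\Sigma=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ has unit diagonal, satisfies $\Sigma\succeq\frac12\mathrm{Id}$, and obeys \eqref{eq:offdiag} with $\omega=\{1\}$. The divergence is therefore $O(\gamma^2)$. By Pinsker's inequality, the total variation distance between the two hypotheses is at most $1/2$ for small $\gamma$ and large $N$. The two variance functions are at $L^p$ distance at least $c\delta m^{-1/p}\simeq N^{-\cR_4}$, and the two-point bound gives the first claim.

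Suppose now that the parameters are in phase 4. The laws of $\cP'$ with $g\equiv0$ belong to $\cP(\alpha',\beta)$ for every $\alpha'>\alpha$. The exponent of that class exceeds $\cR_4$, since the last two expressions in \eqref{eq:exp} are strictly increasing in $a$. The laws with $V\equiv1$ belong to $\cP(\alpha,\beta')$ for every $\beta'$. As $\beta'\to\infty$, the exponent of that class tends to
\[
\min\Big\{\frac12,\frac{4a}{4a+1}\Big\}>\min\{\cR_1,\cR_3\}>\cR_4 .
\]
For large $\beta'$, an estimator attaining both exponents would have risk $O(N^{-\cR_4-c})$ on $\cP'$. This contradicts the first claim.
\end{proof}

\end{document}
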